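# How Accurate Must the Dose Calculator Be? A Sharp Threshold for Dimension-Free Safe Leveling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a safe leveling bandit, a learner chooses doses whose outcomes should stay near a target and must stay inside a band. It starts from seed doses, which in practice come from an affine dose calculator. Demirel, Ozdemir and Tekin (2021) state a regret bound of order $d^{3/2}\sqrt T$, up to logarithms. We determine how far the dependence on the dimension $d$ can be reduced for a scalar dose.

Let the contexts lie in an $\ell_p$ ball, let the calculator's outcomes range over an interval of length $2\rho$, and let the target be at distance $\Delta$ from the nearer edge of the band. We find the minimax regret for all $d$, $T$ and $p$, up to logarithms. It changes abruptly at $\kappa_p\rho=\Delta$, where $\kappa_p\in[1,2]$ is Franchetti's constant. If $\kappa_p\rho\le\Delta$, safety does not affect the rate, and for $1<p<\infty$ the regret is sublinear with no dependence on $d$. If $\kappa_p\rho>\Delta$, every safe algorithm has linear regret for order $d^2$ rounds, and we compute the exact slope. We also characterize all norms for which dimension-free safe leveling is possible.

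## 1 Introduction

Algorithms for linear stochastic bandits are commonly built on a confidence ellipsoid, which is used either optimistically (Abbasi-Yadkori et al., 2011) or to scale a random perturbation (Abeille and Lazaric, 2017). The ellipsoid must shrink in many directions before it is useful, so the resulting bounds are polynomial in the dimension. Another approach reduces decision making to online regression (Foster and Rakhlin, 2020). Regression admits dimension-free guarantees (Gentile, 2003), but these control errors only on average over time.

Safety requires control in every round. Amani et al. (2019) and Moradipari et al. (2021) obtain it by playing actions that are safe throughout the ellipsoid. Pacchiano et al. (2021) show that the margin of the known safe action affects the regret. Dragazis and Pacchiano (2026) constrain the realized cost of a dose. Sridharan and Yoo (2024) treat general constraint classes through the eluder dimension of Russo and Van Roy (2013), and Saligrama (2026) exhibits control problems in which safety forces linear regret.

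Demirel, Ozdemir and Tekin (2021) introduced safe linear *leveling*, where outcomes are steered toward a target under a two-sided constraint. Demirel, Celik and Tekin (2022) study a Gaussian process version, and Brégère et al. (2019) study target tracking without safety. The bound stated for the linear algorithm, SALE-LTS, is no better than following the seeds until $T$ is of order $d^3$. In the accompanying experiments the dose is scalar and the seeds come from a formula-based insulin calculator, whose standard formula is affine in the context. We show that in this setting a single inequality decides whether the dimension can be removed.

> **Key Contributions**
> - We determine the minimax regret on $\ell_p$ balls up to logarithms, including at the threshold $\kappa_p\rho=\Delta$ (Theorem 1). We also find the exact slope of the linear phase (Theorem 2).
> - We give a safety mechanism that stores two moving averages in place of a confidence ellipsoid (§3). A sharp inequality for moving averages shows that it reaches the threshold (§4).
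> - We construct matching lower bounds. Changing one context of an i.i.d. sequence is enough to force caution for order $d^2$ rounds (§5).
> - We extend the threshold to arbitrary norms (Theorem 3).

The rate without safety and the ellipsoid bound for long horizons follow from standard tools, and we prove them for completeness. The new results are the threshold and the bounds on its two sides.

## 2 Problem Formulation

**Notation** We write $x_+=\max\{x,0\}$, and $\mathbb I$ for an indicator. The unit ball of $\ell_p^d$ is $B_p^d$, and $1/p+1/q=1$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$.

**Observations** In round $t=1,\dots,T$, where $T\ge2$, the learner sees a context $z_t\in\mathcal Z\subset\mathbb R^d$. It chooses a dose $a_t$ in an interval $\mathcal A$ and receives
$$o_t=z_t^T\theta_z+a_t\theta_a+\xi_t .$$
Both $\theta_z$ and $\theta_a$ are unknown. Contexts come from a possibly randomized rule that may depend on these parameters and on past contexts, doses and outcomes.

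**Safety and Regret** The target $K$ and the limits $C_1<K<C_2$ are known. Put
$$\Delta_1=K-C_1,\qquad \Delta_2=C_2-K,\qquad \Delta=\min\{\Delta_1,\Delta_2\},\qquad W=C_2-C_1 .$$
Let $y_t=z_t^T\theta_z+a_t\theta_a-K$. Round $t$ is safe if $-\Delta_1\le y_t\le\Delta_2$, and the regret is $R_T=\sum_t|y_t|$.

**Assumption 1.** Each $\xi_t$ is $\mathcal N(0,R^2)$, with $R>0$, and is independent of everything preceding it.

**Assumption 2.** The set $\mathcal Z$ is the unit ball of a known norm $\|\cdot\|$, and $b_0\le|\theta_a|\le1$ for a known $b_0>0$.

**Assumption 3.** The learner knows an affine calculator $a^0:\mathcal Z\to\mathcal A$ and a closed interval $J\subset(C_1,C_2)$ of length $2\rho>0$ such that $z^T\theta_z+a^0(z)\theta_a\in J$ for all $z\in\mathcal Z$. Every dose within $2W/b_0$ of some $a^0(z)$ belongs to $\mathcal A$.

The calculator's error is therefore an unknown affine function
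$$e(z):=z^T\theta_z+a^0(z)\theta_a-K=c+\phi^Tz,\qquad \|\phi\|_*\le\rho,\qquad -\Delta_1<e(z)<\Delta_2 .$$

A learner is *$\delta$-safe* if, on every instance satisfying the assumptions, all rounds are safe with probability at least $1-\delta$. Let $\mathfrak R(\mathcal Z,T)$ be the infimum, over $\delta$-safe learners, of the worst-case value of $\mathbb E R_T$. Implicit constants may depend on $C_1,K,C_2,J,R,b_0,p$ and $\delta\in(0,1)$, but never on $d$ or $T$.

Let $\gamma>0$ be the distance from $J$ to $\{C_1,C_2\}$. Some margin is necessary. Take $C_1=0$, $a^0\equiv0$, $\theta_z=0$ and $\theta_a=\pm1$. The two instances agree until the first nonzero dose, which is unsafe in one of them. A $\delta$-safe learner therefore has regret $KT$ with probability at least $1-2\delta$. This example satisfies the assumptions of Demirel, Ozdemir and Tekin (2021), so their Theorem 1 also needs a margin. We do not use that theorem.

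**Key Challenges** An affine error can be constant for many rounds and then jump. On the cube, let $z_t$ equal $1$ in coordinate $t$ and $-1$ elsewhere. If $\phi$ is $\rho$ times the $t$-th basis vector, the error is constant before round $t$ and then rises by $2\rho$. If $2\rho>\Delta_2$, a safe learner must aim below the target in every round.

We need the largest jump that can remain a threat indefinitely on other context sets. We also need to rule out larger jumps from noisy data, without estimating $\phi$ in all directions.

## 3 SALE-MA Algorithm

SALE-MA (Safe Leveling via Moving Averages) first calibrates the effect of the dose. It then adds a correction $u_t\in[-W,W]$ to the calculator. Its parameters are
$$\eta=\varepsilon=\tfrac12T^{-1/3},\qquad \delta'=\frac{\delta}{2T},$$
$$n_0=\Big\lceil\frac{8(W^2+R^2)}{(\gamma\varepsilon b_0)^2}\log\frac2{\delta'}\Big\rceil,\qquad \omega=\varepsilon W+R\sqrt{2\eta\log\frac{4T}{\delta'}} .$$

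> **Algorithm 1: SALE-MA**
> 1. For $t\le \min\{n_0,T\}$, observe $z_t$, draw a uniform sign $s_t$, and play $a^0(z_t)+\gamma s_t$.
> 2. Set $\hat b=(\gamma n_0)^{-1}\sum_{t\le n_0}s_t(o_t-K)$. If $|\hat b|<b_0/2$, reset $\hat b=b_0/2$.
> 3. Set $v^+=v^-=0$, $m^+=W$ and $m^-=-W$.
> 4. For $t=n_0+1,\dots,T$:
>    - Observe $z_t$. Form $I_t=[u_t^-,u_t^+]$ by (1) and (2), and the forecast $\hat y_t(\cdot)$ of Lemma 2.
>    - If $\hat y_t$ has a zero in $I_t$, let $u_t$ be such a zero.
>    - If $\hat y_t<0$ on $I_t$, let $u_t=u_t^+$ and put $t$ in $\mathcal T^+$.
>    - If $\hat y_t>0$ on $I_t$, let $u_t=u_t^-$ and put $t$ in $\mathcal T^-$.
>    - Play $a^0(z_t)+(1-\varepsilon/2)u_t/\hat b$ and observe $o_t$.
>    - If $t\in\mathcal T^\pm$, update the pair with that sign:
>      $$v^\pm\leftarrow(1-\eta)v^\pm+\eta z_t,\qquad m^\pm\leftarrow(1-\eta)m^\pm+\eta(o_t-K-u_t).$$

The calibration rounds are safe because $|\theta_a|\le1$. Afterwards,
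$$y_t=e(z_t)+bu_t,\qquad b:=(1-\varepsilon/2)\theta_a/\hat b .$$

**Safety Mechanism** The number $m^\pm$ estimates the error at the single point $v^\pm$. We extrapolate to $z_t$ using $\|\phi\|_*\le\rho$:
$$h_t=m^++\rho\|z_t-v^+\|+\omega,\qquad l_t=m^--\rho\|z_t-v^-\|-\omega. \tag{1}$$
With $\operatorname{clip}(x)=\min\{W,x_+\}$, the permitted corrections have endpoints
$$u_t^+=\operatorname{clip}(\Delta_2-h_t),\qquad u_t^-=-\operatorname{clip}(\Delta_1+l_t). \tag{2}$$
On an $\ell_p$ ball this mechanism takes $O(d)$ operations per round.

**Acquisition Strategy** The learner aims its forecast at the target and stops at an endpoint of $I_t$ when necessary. Each moving average is updated only in rounds where its endpoint stops the learner. Thus it tracks exactly the contexts on which its bound costs regret.

## 4 Regret Analyses

### 4.1 Main Events

Let $\hat E=\{1-\varepsilon\le b\le1\}$. During calibration, the variables
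$$s_t(o_t-K)-\gamma\theta_a=s_te(z_t)+s_t\xi_t$$
are conditionally centered and $\sqrt{W^2+R^2}$-sub-Gaussian. Hence $|\hat b-\theta_a|\le\varepsilon b_0/2$ with probability at least $1-\delta'$. In that case $\hat b/\theta_a\in[1-\varepsilon/2,1+\varepsilon/2]$, which implies $\hat E$.

Let $\xi_1^\pm,\xi_2^\pm,\dots$ be the noises in the successive rounds of $\mathcal T^\pm$, continued by fresh copies. Membership in $\mathcal T^\pm$ is decided before the noise is drawn, so each sequence is i.i.d. Define
$$\tilde E=\Big\{\Big|\sum_{i\le j}\eta(1-\eta)^{j-i}\xi_i^\pm\Big|\le R\sqrt{2\eta\log(4T/\delta')}\ \text{ for both signs and all }j\le T\Big\}.$$
The squared weights sum to at most $\eta$, so a union bound gives $\mathbb P(\tilde E)\ge1-\delta'$. The event $E=\hat E\cap\tilde E$ has probability at least $1-\delta/T$.

### 4.2 The Centering Constant

**Definition 1.** For $1\le p\le\infty$, let
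$$\kappa_p=\sup\frac{\|Y-\mathbb EY\|_{L_p}}{\|Y\|_{L_p}},$$
where $Y$ ranges over nonzero real random variables taking finitely many values.

Franchetti (1990) proved that, for $1<p<\infty$,
$$\kappa_p=\max_{0\le\tau\le1}\big(\tau^{p-1}+(1-\tau)^{p-1}\big)^{1/p}\big(\tau^{q-1}+(1-\tau)^{q-1}\big)^{1/q}.$$
For example, $\kappa_2=1$, $\kappa_3\approx1.096$, $\kappa_4\approx1.212$ and $\kappa_1=\kappa_\infty=2$; see Shargorodsky and Sharia (2020). Put
$$r=\max\{2,q\},\qquad \alpha=\frac{r+1}{r+2},\qquad U=\min\{\sqrt{dT},\,T^\alpha\},$$
with $\alpha=1$ when $p=1$. Thus $\alpha=3/4$ for all $p\ge2$.

**Theorem 1.** *Let $1\le p\le\infty$ and*
$$\Phi=U+\mathbb I\{\kappa_p\rho>\Delta\}\min\{T,d^2\}.$$
*Then $\mathfrak R(B_p^d,T)$ is $\Omega(\Phi)$ and $O(\Phi\log^2(dT))$. Without the safety requirement, the same bounds hold with $U$ in place of $\Phi$.*

**Theorem 2.** *Let $1<p<\infty$. In every dimension, SALE-MA is $\delta$-safe and satisfies*
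$$\mathbb ER_T\le(\kappa_p\rho-\Delta)_+T+O\big(T^\alpha\sqrt{\log T}\big).$$
*Moreover, if $T\to\infty$ and $T/d^2\to0$, then*
$$\frac{\mathfrak R(B_p^d,T)}T\longrightarrow(1-\delta)(\kappa_p\rho-\Delta)_+ .$$

For a real Banach space $X$, let $\mathfrak R_X(T)$ be the supremum of $\mathfrak R(\mathcal Z,T)$ over the unit balls of its finite-dimensional subspaces. Define
$$\kappa(X)=\inf_{n\ge2}\ \sup_{\|z_1\|,\dots,\|z_n\|\le1}\ \min_{2\le t\le n}\operatorname{dist}\big(z_t,\operatorname{conv}\{z_1,\dots,z_{t-1}\}\big).$$
Recall that $X$ is superreflexive exactly when it has an equivalent uniformly smooth norm.

**Theorem 3.** *We have $\mathfrak R_X(T)=o(T)$ if and only if $X$ is superreflexive and $\kappa(X)\rho\le\Delta$. For every superreflexive $X$,*
$$\frac{\mathfrak R_X(T)}T\longrightarrow(1-\delta)\big(\kappa(X)\rho-\Delta\big)_+ .$$

The upper bounds in Theorems 1 and 2 are proved below and the lower bounds in §5. Theorem 3 is proved in Appendix C.

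### 4.3 Preliminary Results

The first lemma says that an exponential moving average centers an arbitrary sequence with essentially the constant of Definition 1. Its use of two-point distributions follows Móri (2009). Related sharp inequalities in continuous time, for Hardy's operator minus the identity, are due to Strzelecki (2020).

**Lemma 1.** *Let $z_1,\dots,z_n\in B_p^d$ and $0<\eta<1$. If $v_0=0$ and $v_j=(1-\eta)v_{j-1}+\eta z_j$, then*
$$\sum_{j=1}^n\|z_j-v_{j-1}\|_p\le\frac{\kappa_p\,n}{1-\eta}.$$

*Proof.* For $p\in\{1,\infty\}$ this follows from the triangle inequality. Otherwise, let
$$F(s)=\kappa_p^p|1+s|^p-|s|^p .$$
Given $s<0<s'$, let $S$ be the centered variable with values in $\{s,s'\}$. Definition 1 applied to $1+S$ gives $\mathbb EF(S)\ge0$, which rearranges to $F(s)/s\le F(s')/s'$.

Hence $\lambda=\sup_{s<0}F(s)/s$ is finite, and $F(s)\ge\lambda s$ for every real $s$. Taking $s=-1$ shows that $\lambda\ge1$. Substituting $s=(x-v)/v$ and multiplying by $|v|^p$ gives
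$$|x-v|^p\le\kappa_p^p|x|^p-\lambda\operatorname{sgn}(v)|v|^{p-1}(x-v). \tag{3}$$
This also holds at $v=0$, since $\kappa_p\ge1$.

Apply (3) to each coordinate of $x=z_j$ and $v=v_j$. We have
$$z_j-v_j=(1-\eta)(z_j-v_{j-1})=\frac{1-\eta}\eta(v_j-v_{j-1}),$$
and convexity gives $p\operatorname{sgn}(v)|v|^{p-1}(v-v')\ge|v|^p-|v'|^p$ for real $v,v'$. Summing over coordinates,
$$(1-\eta)^p\|z_j-v_{j-1}\|_p^p\le\kappa_p^p-\frac{\lambda(1-\eta)}{p\eta}\big(\|v_j\|_p^p-\|v_{j-1}\|_p^p\big).$$
The last term telescopes and $v_0=0$. Thus the average of $\|z_j-v_{j-1}\|_p^p$ is at most $\kappa_p^p/(1-\eta)^p$, and Jensen's inequality finishes the proof. ∎

**Lemma 2.** *There are forecasts $\hat y_t(u)$, affine in $u$ and bounded by $2W$ on $[-W,W]$, such that for every rule choosing $u_t\in[-W,W]$,*
$$\mathbb E\Big[\sum_{t>n_0}(\hat y_t(u_t)-y_t)^2\ \Big|\ \hat E\Big]\le Q .$$
*One can take:*

1. *$Q=O(d\log T)$ for any norm;*
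2. *$Q=O(T^{r/(r+2)}\log T)$ on $B_p^d$ for $1<p<\infty$, with an extra factor $\log(2d)$ for $p=\infty$;*
3. *$Q=o(T)$ uniformly over the finite-dimensional subspaces of a superreflexive space.*

The proof is in Appendix A.

### 4.4 Bounding the Regret

If $n_0\ge T$, the regret is at most $Wn_0$, so assume $n_0<T$. Define the gap $\Gamma_t=h_t-e(z_t)$ for $t\in\mathcal T^+$, and $\Gamma_t=e(z_t)-l_t$ for $t\in\mathcal T^-$. The following decomposition does not depend on how $h_t$ and $l_t$ were obtained.

**Lemma 3.** *Suppose that $\hat E$ holds and $l_t\le e(z_t)\le h_t$. Then round $t$ is safe, and*
$$|y_t|\le\underbrace{2|y_t-\hat y_t(u_t)|}_{\text{Term 1}}+\underbrace{(\Gamma_t-\Delta+\varepsilon W)\,\mathbb I\{t\in\mathcal T^+\cup\mathcal T^-\}}_{\text{Term 2}} .$$

*Proof.* Since $h_t\ge e(z_t)>-\Delta_1$, we have $u_t^+=(\Delta_2-h_t)_+$. For $0\le u\le u_t^+$,
$$-\Delta_1<e(z_t)+bu\le e(z_t)+u_t^+\le\Delta_2 .$$
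Negative corrections are symmetric, so the round is safe.

If $\hat y_t(u_t)=0$, the inequality is immediate. If $t\in\mathcal T^+$, write $|y_t|=2(y_t)_+-y_t$. The forecast is negative, so $(y_t)_+\le|y_t-\hat y_t(u_t)|$. Also,
$$-y_t\le-e(z_t)-u_t^++\varepsilon W\le\Gamma_t-\Delta_2+\varepsilon W .$$
The case $t\in\mathcal T^-$ is symmetric. ∎

**Bounding Term 1** By Lemma 2 and the Cauchy–Schwarz inequality, its expected sum on $\hat E$ is
$$O\big(\min\{T,\sqrt{TQ}\}\big)=O(U\log(dT)).$$
For $1<p<\infty$, it is also $O(T^\alpha\sqrt{\log T})$.

**Bounding Term 2** Assume $E$. Let $t_1<\dots<t_n$ be the rounds of $\mathcal T^+$, and let $(v_j,m_j)$ be the upper pair after $j$ updates. We have $o_t-K-u_t=e(z_t)+(b-1)u_t+\xi_t$. Since $e$ is affine,
$$m_j-e(v_j)=(1-\eta)^j(W-c)+\sum_{i\le j}\eta(1-\eta)^{j-i}\big((b-1)u_{t_i}+\xi_{t_i}\big).$$
It follows that
$$-\omega\le m_j-e(v_j)\le\omega+2W(1-\eta)^j. \tag{4}$$
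The left inequality gives $e(z_t)\le e(v^+)+\rho\|z_t-v^+\|\le h_t$ in every round. Symmetrically, $l_t\le e(z_t)$. By Lemma 3, all rounds are safe on $E$.

The right inequality in (4) gives
$$\Gamma_{t_j}\le\rho\|z_{t_j}-v_{j-1}\|_p-\phi^T(z_{t_j}-v_{j-1})+2\omega+2W(1-\eta)^{j-1}.$$
The linear terms telescope, because $\sum_j(z_{t_j}-v_{j-1})=v_n/\eta$. Using Lemma 1, $\eta\le1/2$ and $\kappa_p\rho\le W$, we obtain
$$\sum_{j\le n}\Gamma_{t_j}\le n\big(\kappa_p\rho+2\eta W+2\omega\big)+\frac{3W}\eta .$$
The same argument applies to $\mathcal T^-$. Calibration costs at most $Wn_0$. The regret of a round never exceeds $W+2W/b_0$, so the failure of $E$ contributes $O(1)$ in expectation. Altogether,
$$\mathbb ER_T\le(\kappa_p\rho-\Delta)_+T+O\big(T^{2/3}\log T\big)+O\big(\min\{T,\sqrt{TQ}\}\big). \tag{5}$$
This proves the first claim of Theorem 2.

**Combining the Bounds** Appendix B gives a $\delta$-safe variant with
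$$\mathbb ER_T=O\big(U\log(dT)+d^2\log^2T\big). \tag{6}$$
If $\kappa_p\rho>\Delta$, use the better of this variant and the calculator, whose regret is at most $WT$. If $\kappa_p\rho\le\Delta$, use the better of (5) and (6). This suffices because $T^{2/3}\le T^\alpha$ and
$$\min\{T^{2/3},d^2\}\le(T^{2/3})^{3/4}(d^2)^{1/4}=\sqrt{dT}.$$

Without the safety requirement, take $\varepsilon=\Delta/(2W)$ and $I_t=[-W,W]$. On $\hat E$, the true deviation is nonnegative at $u=W$ and nonpositive at $u=-W$. Hence $|y_t|\le|y_t-\hat y_t(u_t)|$ in every round after calibration, and the expected regret is $O(\log T+\min\{T,\sqrt{TQ}\})$. This completes the upper bounds of Theorem 1.

Finally, run this unconstrained variant with probability $\delta-\delta/T$, and SALE-MA otherwise. The mixture is $\delta$-safe. For $1<p<\infty$ its regret is at most $(1-\delta)(\kappa_p\rho-\Delta)_+T+o(T)$, uniformly in $d$. This is the upper bound for the limit in Theorem 2.

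## 5 Lower Bounds

Every instance below has $\theta_a=1$, a constant calculator equal to the midpoint of $J$, and $\theta_z=\phi$ with $\|\phi\|_*\le\rho$. These instances satisfy the assumptions, and
$$y_t=\phi^Tz_t+a_t-K .$$
We take $\Delta=\Delta_2$. In the other case, negate every $\phi$ and reverse the inequalities.

### 5.1 The Building Block

Approximate the probabilities of a nearly extremal variable in Definition 1 by multiples of $1/k$, for a large prime $k$. This gives $f\in B_p^k$, with coordinate mean $\bar f$, such that
$$\kappa:=\|f-\bar f\mathbf 1\|_p$$
is as close to $\kappa_p$ as desired. By duality, choose $g\in B_q^k$ with $g^T(f-\bar f\mathbf 1)=\kappa$, and put $\mu=\rho\bar f\,g^T\mathbf 1$.

In §5.2 and §5.3 we assume $\kappa_p\rho>\Delta$ and fix these objects so that $\kappa\rho>\Delta$. They do not depend on $d$ or $T$.

### 5.2 A Fixed Context Sequence

The threshold is already present for contexts chosen in advance.

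**Proposition 1.** *If $T\le d/k^2$, there is an instance with a fixed context sequence on which every $\delta$-safe learner has $\mathbb ER_T\ge(1-\delta)(\kappa\rho-\Delta)T$.*

*Proof.* Let $k^m$ be the largest power of $k$ not exceeding $d$, and index $k^m$ coordinates by $x\in\mathbb F_k^m$. There are $(k^m-1)/(k-1)\ge T+1$ pairwise linearly independent linear forms on this space. Choose $\ell_0,\dots,\ell_T$ among them and set
$$z_t(x)=k^{-(m-1)/p}f_{\ell_t(x)},\qquad \phi_t(x)=\rho k^{-(m-1)/q}g_{\ell_t(x)},$$
with all other coordinates zero. Then $\|z_t\|_p\le1$ and $\|\phi_t\|_q\le\rho$. For uniform $x$, any two of the forms are independent and uniform. Therefore
$$\phi_t^Tz_s=\mu\quad(s\ne t),\qquad \phi_t^Tz_t=\mu+\kappa\rho .$$

The dose $a_t$ has the same law under $\phi_t$ and $\phi_0$. Safety under $\phi_t$ forces $\mu+a_t-K\le\Delta-\kappa\rho$ with probability at least $1-\delta$. Under $\phi_0$, the left side is $y_t$. Summing over $t$ proves the claim. ∎

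### 5.3 One Adaptive Context

We use the following inequality of Marton (1986). If $\nu$ is a product distribution on a product of $N$ finite sets and $\pi$ is any distribution on that space, there is a coupling of $A\sim\nu$ and $B\sim\pi$ whose Hamming distance satisfies
$$\mathbb E\operatorname{Ham}(A,B)\le\sqrt{N\operatorname{KL}(\pi\|\nu)/2}. \tag{7}$$

**Proposition 2.** *Let $N=\lfloor d/k\rfloor\ge1$. For every integer $1\le n\le T$,*
$$\mathfrak R(B_p^d,T)\ge n\left[(1-\delta)(\kappa\rho-\Delta)-\frac{4\rho^2\sqrt n}{RN}-\frac{2\rho}{\sqrt N}\right].$$

*Proof.* Let $\Pi$ be the cyclic shift on $\mathbb R^k$. For $A,B\in\mathbb Z_k^N$, define the following vectors, padded with zeros:
$$z(A)=N^{-1/p}(\Pi^{A_1}f,\dots,\Pi^{A_N}f),\qquad \phi(B)=\rho N^{-1/q}(\Pi^{B_1}g,\dots,\Pi^{B_N}g).$$
They satisfy the norm constraints. Moreover, $\phi(B)^Tz(A)=\mu+\zeta(A,B)$, where
$$\zeta(A,B)=\frac\rho N\sum_{i=1}^N\chi(A_i-B_i),\qquad \chi(j)=g^T\Pi^j(f-\bar f\mathbf 1).$$
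We have $\sum_j\chi(j)=0$, $|\chi(j)|\le\kappa\le2$ and $\chi(0)=\kappa$. Consequently,
$$\mathbb E_{A\text{ uniform}}\,\zeta(A,B)^2\le\frac{4\rho^2}N,\qquad \zeta(A,B)\ge\kappa\rho-\frac{4\rho}N\operatorname{Ham}(A,B). \tag{8}$$

*The i.i.d. experiment.* Draw $B$ uniformly, use the parameter $\phi(B)$, and present $z_t=z(A_t)$ with independent uniform $A_t$. Fix $t\le n$, and let $H$ be the history before round $t$.

Compare the law of $H$ given $B$ with the law obtained by replacing every $\phi(B)^Tz_s$ by $\mu$. The latter does not depend on $B$. The chain rule and (8) bound the mutual information by
$$I(B;H)\le\sum_{s<t}\frac{\mathbb E\zeta(A_s,B)^2}{2R^2}\le\frac{2\rho^2n}{R^2N}. \tag{9}$$

*The altered experiment.* Change only the context of round $t$. Given $H$, take the coupling (7) between the uniform distribution and the posterior of $B$. Draw $A_t$ from this coupling, conditionally on its second component being the true $B$. For each fixed $B$, this is an admissible context rule.

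After averaging over $B$, the vector $A_t$ is uniform and independent of $H$. Thus $(H,z_t)$, and hence $a_t$, has the same law in both experiments. In the altered experiment, (7), (9) and Jensen's inequality give
$$\mathbb E\operatorname{Ham}(A_t,B)\le\sqrt{N\,I(B;H)/2}\le\rho\sqrt n/R .$$

*The cost of safety.* Let $w=\mu+a_t-K$, so that $y_t=w+\zeta(A_t,B)$. In the altered experiment, $y_t\le\Delta$ with probability at least $1-\delta$. On that event, (8) gives
$$|w|\ge\kappa\rho-\Delta-\frac{4\rho}N\operatorname{Ham}(A_t,B).$$
Since $w$ has the same law in both experiments, in either of them
$$\mathbb E|w|\ge(1-\delta)(\kappa\rho-\Delta)-\frac{4\rho^2\sqrt n}{RN}.$$
In the i.i.d. experiment, (8) also gives $\mathbb E|y_t|\ge\mathbb E|w|-2\rho/\sqrt N$. Sum over $t\le n$ and choose a value of $B$ whose regret is at least the average. ∎

If $T\to\infty$ and $T/d^2\to0$, both error terms vanish for $n=T$. Letting $\kappa$ approach $\kappa_p$ completes Theorem 2.

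For $d$ above a constant, take $n=\min\{T,\lfloor c_0d^2\rfloor\}$ with a small constant $c_0>0$. This gives the term $\Omega(\min\{T,d^2\})$ in Theorem 1. For bounded $d$, that term is absorbed by the next bound.

### 5.4 The Cost of Learning Without Safety

**Proposition 3.** *Every learner has worst-case expected regret $\Omega(U)$ on $B_p^d$.*

*Proof.* We use Assouad's argument. Let $n$ be the largest power of two not exceeding $\min\{d,T^{r/(r+2)}\}$, reading the exponent as $1$ when $p=1$. Put $\nu=\min\{\rho,R/2\}\sqrt{n/T}$, so that $\nu n^{1/r}\le\rho$.

For $\sigma\in\{\pm1\}^n$, we choose contexts $z^1,\dots,z^n$ and parameters satisfying
$$\phi_\sigma^Tz^i=\nu\sigma_i,\qquad\|\phi_\sigma\|_q\le\nu n^{1/r}.$$
If $p\le2$, use the basis vectors and $\phi_\sigma=\nu\sigma$. If $p>2$, let $H_i$ be the rows of an $n\times n$ Hadamard matrix, and use $z^i=n^{-1/p}H_i$ and $\phi_\sigma=\nu n^{-1/q}\sum_i\sigma_iH_i$. The norm bound then follows from $\|x\|_q\le n^{1/q-1/2}\|x\|_2$.

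Draw $\sigma$ uniformly and present the contexts cyclically. If $z_t=z^i$, flipping $\sigma_i$ changes the law of the preceding history by at most $2\nu^2T/(nR^2)\le1/2$ in KL divergence. By Pinsker's inequality, it changes it by at most $1/2$ in total variation. The two correct doses are $2\nu$ apart, so $\mathbb E|y_t|\ge\nu/2$. The total is $\Omega(\sqrt{nT})=\Omega(U)$. ∎

This completes the proof of Theorem 1.

## 6 Concluding Remarks

A sufficiently accurate calculator removes the cost of safety from the leveling rate. The required accuracy is $\rho\le\Delta$ on a Euclidean ball, $\rho\le\Delta/2$ on a cube, and $\rho\le\Delta/\kappa_p$ on an $\ell_p$ ball. Exceeding it by any fixed amount costs order $d^2$ rounds of linear regret.

Our upper bounds require a scalar dose and an affine calculator, while the lower bounds apply to any larger model. The safety mechanism is computationally cheap, but the forecaster in Appendix A is not. We leave open the logarithmic factors in Theorem 1 and the speed of convergence in Theorem 3.

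## Appendix A: Proof of Lemma 2

We apply exponential weights to a finite family of experts. Building experts from a mistake bound is an idea of Ben-David et al. (2009); see Rakhlin et al. (2015) for real-valued classes. All sums run over the rounds after calibration, and we condition on a calibration history in $\hat E$.

**Aggregation** Suppose that each of $N_0$ experts maps the contexts seen so far to a value $\hat e_t\in[-W,W]$. Suppose also that, for every $e$ and context sequence, some expert has $|\hat e_t-e(z_t)|\le2\nu$ in every round. Pair each expert with each slope in $\{0,1/T,\dots,1\}$. This gives $N_1=(T+1)N_0$ forecasts $f_t^i(u)=\hat e_t^i+b^iu$.

With $\lambda=1/(4R^2+9W^2)$, set
$$\pi_t(i)\propto\exp\Big(-\lambda\sum_{s<t}\big(f_s^i(u_s)-o_s+K\big)^2\Big),\qquad \hat y_t=\sum_i\pi_t(i)f_t^i .$$
Let $D_t^i=f_t^i(u_t)-y_t$, so that $|D_t^i|\le3W$, and define
$$Z_t=\frac1{N_1}\sum_i\exp\Big(-\lambda\sum_{s\le t}\big((D_s^i)^2-2D_s^i\xi_s\big)\Big).$$
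Condition on everything preceding $\xi_t$. Since $2\lambda^2R^2\le\lambda/2$, the conditional mean of $Z_t/Z_{t-1}$ is at most
$$\sum_i\pi_t(i)\exp\big(-\lambda(D_t^i)^2/2\big)\le1-\frac\lambda4\big(\hat y_t(u_t)-y_t\big)^2 .$$
Here we used $\exp(-x)\le1-x/2$ on $[0,1]$ and Jensen's inequality. Thus
$$\mathbb E\log Z_T\le-\frac\lambda4\,\mathbb E\sum_t(\hat y_t(u_t)-y_t)^2 .$$

The accurate expert may depend on the noise through the contexts. For each fixed $i$, however, the exponential of $-2\lambda\sum_tD_t^i\xi_t-\frac\lambda2\sum_t(D_t^i)^2$ has mean at most one. The expected maximum of these expressions over $i$ is therefore at most $\log N_1$. Keeping only the accurate forecast in $Z_T$ gives
$$\mathbb E\log Z_T\ge-2\log N_1-\tfrac32\lambda T(2\nu+W/T)^2 .$$
Hence we can take
$$Q=O\big(\log N_0+\log T+T\nu^2\big). \tag{10}$$

**Experts in Finite Dimension** Take a $\nu$-net for $c\in[-W,W]$ and a $\nu$-net for $\phi$ in the dual norm, and truncate predictions to $[-W,W]$. The second net has at most $(1+2\rho/\nu)^d$ points. Choosing $\nu=1/T$ proves part 1.

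**Dimension-Free Experts** Suppose that there are $s\in(1,2]$, $L>0$, a function $\Psi$ with $\Psi(0)=0$, and linear functionals $\Psi'(x)$ such that
$$\Psi(x)\ge\|x\|^s,\qquad \Psi(x+z)\le\Psi(x)+\langle\Psi'(x),z\rangle+L\|z\|^s. \tag{11}$$
Put $\tau=\nu/(2L)$. Consider a procedure that starts from $x=0$ and predicts $\phi^Tz_t$ by $\tau\langle\Psi'(x),z_t\rangle$. Whenever its error exceeds $\nu$, it adds $z_t$ to $x$ if the prediction was too low, and subtracts $z_t$ otherwise.

By (11), each update raises $\phi^Tx-\tau\Psi(x)$ by at least $\nu/2$. This quantity starts at zero and is at most
$$\rho\|x\|-\tau\|x\|^s\le\rho(\rho/\tau)^{1/(s-1)} .$$
With $s'=s/(s-1)$, there are at most $M=(2\rho/\nu)^{s'}L^{s'-1}$ updates.

An expert guesses the times and signs of these updates, adds a value of $c$ from a $\nu$-net, and truncates to $[-W,W]$. There are at most $(2T+1)^M$ guesses, so $\log N_0=O(M\log T+\log(2/\nu))$. Taking $\nu=T^{-1/(s'+2)}$ in (10) gives
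$$Q=O\big((1+L^{s'-1})\,T^{s'/(s'+2)}\log T\big).$$

It remains to verify (11).

- For $1<p\le2$, take $\Psi=\|\cdot\|_p^p$, $s=p$ and $L=2$. This works because $\operatorname{sgn}(x)|x|^{p-1}$ is $(p-1)$-Hölder with constant at most $2$.
- For $2\le p<\infty$, the standard smoothness inequality for $\Psi=\|\cdot\|_p^2$ is (11) with $s=2$ and $L=p-1$ (see Gentile, 2003).
- For $p=\infty$, use the preceding function with exponent $2+\log d$. This gives $L=8(1+\log d)$.
- A superreflexive space has an equivalent norm whose modulus of smoothness has power type $s$ for some $s\in(1,2]$ (Pisier, 1975). The $s$-th power of such a norm, suitably rescaled, satisfies (11) for some $L$ (Xu, 1991).

This proves parts 2 and 3. ∎

## Appendix B: Derivation of Equation (6)

Calibrate with $\varepsilon=\Delta/(2W)$, which takes $O(\log T)$ rounds. Write $x_t=(z_t,1)$ and $\vartheta=(\phi,c)$. Then $\|x_t\|_2^2\le d+1$ and $\|\vartheta\|_2\le S:=\rho\sqrt d+W$.

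In certain *measurement rounds*, defined below, we play $u_t=0$. Let $V=I+\sum x_sx_s^T$ and $\hat\vartheta=V^{-1}\sum x_s(o_s-K)$, with sums over past measurement rounds. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta'$ and at all times,
$$\|V^{1/2}(\hat\vartheta-\vartheta)\|_2\le R\sqrt{\log\det V+2\log(1/\delta')}+S .$$
Since $\log\det V\le(d+1)\log(1+T)$, the right side is at most a deterministic $\beta=O(\sqrt{d\log T})$.

Put $w_t=\beta\|V^{-1/2}x_t\|_2$, and make $t$ a measurement round if $w_t>\Delta/4$. Each such round multiplies $\det V$ by at least $1+\Delta^2/(16\beta^2)$. There are therefore $O(d^2\log^2T)$ of them, and each is safe and costs at most $W$.

In the other rounds, follow Algorithm 1 with $h_t=x_t^T\hat\vartheta+w_t$ and $l_t=x_t^T\hat\vartheta-w_t$. On the confidence event these bounds are valid and $\Gamma_t\le\Delta/2$, so Term 2 of Lemma 3 is nonpositive. The bound on Term 1 gives (6). ∎

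## Appendix C: Proof of Theorem 3

We use the conventions of §5 for the lower bounds.

**Lower Bound** Fix $T$, a small $\nu>0$, and $\kappa<\kappa(X)$ with $\kappa\rho>\Delta$. If there is no such $\kappa$, there is nothing to prove. By the definition of $\kappa(X)$ and the Hahn–Banach theorem, there are arbitrarily long sequences of vectors $z_t$ in the unit ball and functionals $\phi_t$ of norm $\rho$ with
$$\phi_t(z_t-z_s)\ge\kappa\rho\qquad(s<t).$$

Partition $[-\rho,\rho]$ into intervals of length at most $\nu$, and color each pair $s<t$ by the interval containing $\phi_t(z_s)$. Ramsey's theorem gives a subsequence, relabeled $0,\dots,T+1$, and a number $\mu$ such that $\phi_t(z_s)\in[\mu,\mu+\nu]$ whenever $s<t$. Work in the span of this subsequence and present $z_1,\dots,z_T$.

Since $\phi_t(z_t)\ge\mu+\kappa\rho$, safety under $\phi_t$ forces $\mu+a_t-K\le\Delta-\kappa\rho$ with probability at least $1-\delta$. By Pinsker's inequality, the laws of $a_t$ under $\phi_t$ and $\phi_{T+1}$ differ by at most $\nu\sqrt T/(2R)$ in total variation. Under $\phi_{T+1}$, therefore,
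$$\mathbb ER_T\ge T\Big(1-\delta-\frac{\nu\sqrt T}{2R}\Big)(\kappa\rho-\Delta-\nu).$$
Now let $\nu\to0$ and $\kappa\to\kappa(X)$.

**Upper Bound** Let $X$ be superreflexive. We change only the bounds (1) in Algorithm 1, and use a counting argument in the spirit of Russo and Van Roy (2013).

Put $\tilde e_t=\hat y_t(u_t)-u_t$. On $\hat E$, we have $|\tilde e_t-e(z_t)|\le|\hat y_t(u_t)-y_t|+\varepsilon W$. By Lemma 2 and Markov's inequality, with probability $1-o(1)$ the event $\hat E$ holds and
$$\sum_{t>n_0}(\tilde e_t-e(z_t))^2\le\beta:=2\sqrt{QT}+2\varepsilon^2W^2T=o(T). \tag{12}$$

Let $\mathcal C_t$ consist of the affine functions $e'$ whose slope has dual norm at most $\rho$, and which satisfy $|e'(0)|\le W$ and $\sum_{n_0<s<t}(\tilde e_s-e'(z_s))^2\le\beta$. Let $h_t$ and $l_t$ be the maximum and minimum of $e'(z_t)$ over $\mathcal C_t$. If this set is empty, play the calculator. On (12), we have $e\in\mathcal C_t$ for all $t$, so Lemma 3 applies.

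Fix $\nu>0$, and suppose that at least $\nu T$ rounds satisfy
$$h_t-e(z_t)>\kappa(X)\rho+3\nu .$$
Among them, $\Omega(T)$ have $e(z_t)$ in a common interval of length $\nu$. For each of these rounds, let $e_t\in\mathcal C_t$ attain $h_t$. Since $\sum_{n_0<s<t}(e_t(z_s)-e(z_s))^2\le4\beta$, at most $4\beta/\nu^2$ of its predecessors have $|e_t(z_s)-e(z_s)|>\nu$.

Select the latest remaining round, discard these exceptional predecessors, and repeat. Because $\beta=o(T)$, the number of selected rounds tends to infinity. Any two selected rounds $s<t$ satisfy
$$e_t(z_t)-e_t(z_s)\ge\kappa(X)\rho+\nu .$$
Each selected context is thus at distance at least $\kappa(X)+\nu/\rho$ from the convex hull of the earlier ones. For large $T$, uniformly over subspaces, this contradicts the definition of $\kappa(X)$.

The same argument applies to $l_t$. All but $2\nu T$ of the gaps are therefore at most $\kappa(X)\rho+3\nu$, and each exceptional round is safe and costs at most $W$. Since $\nu$ is arbitrary, Lemma 3 gives
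$$\mathbb ER_T\le(\kappa(X)\rho-\Delta)_+T+o(T).$$
Mixing in the unconstrained variant of §4.4 with probability $\delta-o(1)$ supplies the factor $1-\delta$.

**Spaces That Are Not Superreflexive** By a theorem of James (1972), for every $n$ such a space has vectors $z_1,\dots,z_n$ and functionals $\psi_1,\dots,\psi_n$, all of norm at most one, with $\psi_j(z_i)=\frac12\mathbb I\{j\le i\}$.

Take $n=2^T$, draw $j$ uniformly, and let $\phi=\rho\psi_j$. Present the contexts of a binary search for $j$. Given the history and the current context, the value of $\phi$ on that context is $0$ or $\rho/2$ with equal probability. Every learner has expected regret at least $\rho T/4$. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- S. Amani, M. Alizadeh and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
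- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- M. Brégère, P. Gaillard, Y. Goude and G. Stoltz. Target tracking for contextual bandits: application to demand side management. *ICML*, 2019.
- I. Demirel, A. A. Celik and C. Tekin. ESCADA: efficient safety and context aware dose allocation for precision medicine. *NeurIPS*, 2022.
- I. Demirel, M. U. Ozdemir and C. Tekin. Safe linear leveling bandits. arXiv:2112.06728, 2021.
- S. Dragazis and A. Pacchiano. Safety by design: realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755, 2026.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B (7)* 4, 803–821, 1990.
- C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning* 53, 2003.
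- R. C. James. Some self-dual properties of normed linear spaces. *Annals of Mathematics Studies* 69, 1972.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.
- A. Moradipari, S. Amani, M. Alizadeh and C. Thrampoulidis. Safe linear Thompson sampling with side information. *IEEE Trans. Signal Process.* 69, 2021.
- T. F. Móri. Sharp inequalities between centered moments. *J. Inequal. Pure Appl. Math.* 10, 2009.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR* 16, 2015.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
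- E. Shargorodsky and T. Sharia. Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925, 2020.
- K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
- M. Strzelecki. Hardy's operator minus identity and power weights. *J. Funct. Anal.* 279, 2020.
- H.-K. Xu. Inequalities in Banach spaces with applications. *Nonlinear Anal.* 16, 1991.
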